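\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\per}{\operatorname{per}_\beta}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{No finite criterion for the existence of $\alpha$-permanental processes with real symmetric kernels,\\ for $(3+\sqrt{17})/4<\alpha<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $(3+\sqrt{17})/4<\alpha<2$. On a sufficiently large finite space, we show that the real symmetric kernels of $\alpha$-permanental processes do not form a semialgebraic set, and that membership in this set is undecidable when $\alpha$ is rational. Both facts come from an embedding, into the existence problem, of the non-negativity of polynomials at integer points. The kernels used are indefinite.
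\end{abstract}

\noindent{\bf Keywords:} permanental process, $\alpha$-determinant, multivariate negative binomial distribution, Askey--Gasper expansion, undecidability.

\medskip
\noindent{\bf AMS subject classifications:} 60G55, 15A15, 03D35, 33C45.

\section{Introduction}

The existence of an $\alpha$-determinantal process with a prescribed kernel has been characterized in several settings.

Vere-Jones \cite{VJ97} treated finite spaces. Shirai and Takahashi \cite{ST} obtained sufficient conditions on general spaces, and Maunoury \cite{M} obtained necessary and sufficient ones. On a finite space, his conditions for $\alpha<0$ can be checked by finitely many operations. The same holds for the infinite divisibility of a process with a real symmetric kernel, by the cycle criterion of Griffiths and Milne \cite{GM} (see \cite[Theorem 10]{M}).

The existence condition for $\alpha>0$ is of another kind. It asks for the non-negativity of the $\alpha$-determinants of all the matrices obtained from one matrix by repeating rows and columns. Maunoury \cite[Remark 2]{M} asked whether, on a finite space, it can be replaced by a test with finitely many steps. Further existence conditions were given by Eisenbaum and Maunoury \cite{EM}. Br\"and\'en \cite{B} showed that positive semidefiniteness of real symmetric matrices guarantees non-negative $\alpha$-determinants only when $2/\alpha$ is an integer.

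We answer Maunoury's question negatively, within the class of real symmetric kernels, for every $\alpha$ in the interval $(\alpha_0,2)$, where
\[
\alpha_0=\frac{3+\sqrt{17}}4=1.7807\dots
\]
Theorem~\ref{th:universal} associates with a polynomial $P$ a kernel which defines a process iff $P$ is non-negative at all points with non-negative integer coordinates. This excludes algorithmic criteria (Theorem~\ref{th:undecidable}) and algebraic ones (Theorem~\ref{th:semialgebraic}).

Hilbert's tenth problem is a standard source of undecidable positivity questions; see for instance \cite{HN}, and \cite{DGKN} for moments of matrices with polynomial entries. The difficulty here is that each site carries its own variable, so that one has to control the sign for every possible choice of multiplicities.

Our kernel has two parts. The first is derived from the expansion of $(1-x-y-z+4xyz)^{-1/\alpha}$, whose coefficients are all non-negative iff $\alpha\le\alpha_0$, by a theorem of Askey and Gasper \cite{AG}. We show that for $\alpha_0<\alpha<2$ only finitely many are negative. This yields a kernel on the boundary of the existence domain, at which existence under a suitable perturbation reduces to linear inequalities. The second part is a matrix with non-negative entries that turns these inequalities into the values of $P$.

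Section~\ref{s:prelim} fixes the notation and Section~\ref{s:main} states the results. Section~\ref{s:AG} studies the Askey--Gasper expansion. The two parts of the kernel are built in Sections~\ref{s:boundary} and~\ref{s:encoding}, and assembled in Section~\ref{s:proofs}.

\section{Preliminaries}\label{s:prelim}

We write $\N=\{0,1,\dots\}$, $(a)_k=a(a+1)\cdots(a+k-1)$ and $a^{(k)}=a(a-1)\cdots(a-k+1)$, and we use multi-index notation. The symbol $\one$ denotes a vector or a block with all entries equal to $1$.

Throughout, $\alpha>0$ and $\beta=1/\alpha$. For a $k\times k$ matrix $A$, set
\[
\per A=\sum_{\sigma\in\Sigma_k}\beta^{\nu(\sigma)}\prod_{i=1}^kA_{i\sigma(i)}=\alpha^{-k}\det\nolimits_\alpha A,
\]
where $\nu(\sigma)$ counts the cycles of $\sigma$. For a multi-index $n$, the matrix $A[n]$ is obtained by replacing each index $i$ with $n_i$ distinct \emph{copies}. We say that $A$ is \emph{$\beta$-positive} if $\per A[n]\ge0$ for all $n$. With $Z=\operatorname{diag}(z_i)$, one has \cite{VJ88}
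\begin{equation}\label{master}
\det(I-ZA)^{-\beta}=\sum_n\per A[n]\,\frac{z^n}{n!}.
\end{equation}

On $\{1,\dots,d\}$ with the counting measure, an $\alpha$-permanental process with kernel $K$ is a random vector $\xi\in\N^d$ such that
\[
\E\prod_iz_i^{\xi_i}=\det\bigl(I+\alpha(I-Z)K\bigr)^{-\beta},\qquad z\in(0,1]^d.
\]
We need the following case of the criterion of \cite{VJ97} and \cite[Theorem 1]{M}.

\begin{lemma}\label{l:criterion}
Let $J$ be a real matrix with $\alpha\|J\|<1$, and let $K=J(I-\alpha J)^{-1}$. The $\alpha$-permanental process with kernel $K$ exists iff $J$ is $\beta$-positive.
\end{lemma}

\begin{proof}
The generating function above equals $\det(I-\alpha J)^{\beta}\det(I-\alpha ZJ)^{-\beta}$. It is analytic near the closed unit polydisc and equals $1$ at $Z=I$. Its Taylor coefficients are given by \eqref{master}.
\end{proof}

\section{Main results}\label{s:main}

Let $\mathcal P_{N,D}$ be the set of real polynomials in $N$ variables, of degree at most $D$, with coefficients in $[-1,1]$.

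\begin{theorem}\label{th:universal}
Let $\alpha_0<\alpha<2$ and $N,D\ge1$. There are an integer $d$ and an affine map $P\mapsto J_P$ from $\mathcal P_{N,D}$ to the real symmetric $d\times d$ matrices, with $\alpha\|J_P\|<1$, such that the following assertions are equivalent:
\begin{itemize}
\item[(i)] there exists an $\alpha$-permanental process with kernel $K_P=J_P(I-\alpha J_P)^{-1}$;
\item[(ii)] $P(x)\ge0$ for every $x\in\N^N$.
\end{itemize}
If $\alpha$ is rational, the map can be taken with rational coefficients.
\end{theorem}

\begin{theorem}\label{th:undecidable}
Let $\alpha\in(\alpha_0,2)$ be rational. For every sufficiently large $d$, no algorithm decides whether a given symmetric $d\times d$ matrix with rational entries is the kernel of an $\alpha$-permanental process.
\end{theorem}

In particular, there is no computable bound, in terms of $J$, on the order of the $\alpha$-determinants that have to be examined in Lemma~\ref{l:criterion}. Exact computation with real numbers does not give a finite formula either.

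\begin{theorem}\label{th:semialgebraic}
Let $\alpha\in(\alpha_0,2)$. For every sufficiently large $d$, the set of real symmetric $d\times d$ kernels of $\alpha$-permanental processes is not semialgebraic. More generally, it is not definable in any o-minimal expansion of the real field.
\end{theorem}

\begin{remark}
The restriction to a finite space is inessential. Let $\varphi_1,\dots,\varphi_d$ be real orthonormal functions with disjoint compact supports on a space $(E,\lambda)$. The Laplace functional at $f$ associated with the kernel $\sum_{i,j}K_{ij}\varphi_i(x)\varphi_j(y)$ is the generating function of Section~\ref{s:prelim} at $z_i=\int e^{-f}\varphi_i^2\,d\lambda$. The two existence problems are therefore equivalent. This applies, for example, to smooth kernels of finite rank on $\R$.
\end{remark}

\begin{remark}
The matrices $J_P$ and $K_P$ are indefinite, and we prove nothing about positive definite kernels. Values of $\alpha$ outside $(\alpha_0,2)$, including $\alpha=1$ and $\alpha=2$, are not covered. The inequality $\alpha>\alpha_0$ is needed in Section~\ref{s:boundary}; Sections~\ref{s:AG} and~\ref{s:encoding} are valid for $1<\alpha<2$.
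\end{remark}

\section{The Askey--Gasper expansion}\label{s:AG}

Let $H=1-x-y-z+4xyz$ and $H^{-\beta}=\sum F(i,j,k)x^iy^jz^k$. The function $F$ is symmetric; we set it to $0$ when an argument is negative. We have
\[
-H_x=(H-xH_x-yH_y+zH_z)+2z(H-xH_x+yH_y-zH_z),
\]
since the two brackets equal $1-2z$ and $1-2y$. Multiplying by $\beta H^{-\beta-1}$ and comparing coefficients gives
\begin{equation}\label{rec}
(i+1)F(i+1,j,k)=(\beta+i+j-k)F(i,j,k)+2(\beta+k-1+i-j)F(i,j,k-1).
\end{equation}
The use of such recurrences for this expansion is due to Gillis, Reznick and Zeilberger \cite{GRZ}.

Fix $j\ge1$ and write $F_k=F(j,j,k)$ and $F'_k=F(j-1,j,k)$. At the triples $(k,j,j)$ and $(j-1,j,k)$, the relation \eqref{rec} reads
\begin{align*}
(k+1)F_{k+1}&=(\beta+k)F_k+2(\beta+k-1)F'_k,\\
jF_k&=(\beta+2j-1-k)F'_k+2(\beta+k-2)F'_{k-1}.
\end{align*}
Eliminating $F'$, we obtain for all $k\ge0$
\begin{multline}\label{diag}
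(\beta+2j-1-k)\bigl[(k+1)F_{k+1}-(\beta+k)F_k\bigr]\\
=2(\beta+k-1)\bigl[(j-k)F_k+(\beta+k-1)F_{k-1}\bigr].
\end{multline}

\begin{lemma}\label{l:AG}
Let $1/2<\beta<1$. Then $F(i,j,k)>0$ for all but finitely many $(i,j,k)\in\N^3$. Moreover, $F(1,1,1)<0$ when $\alpha>\alpha_0$.
\end{lemma}

\begin{proof}
We have $F_0=(\beta)_{2j}/j!^2>0$, and \eqref{diag} with $k=0$ gives
\[
F_1=F_0\,\frac{2j(2\beta-1)-\beta(1-\beta)}{\beta+2j-1}.
\]
For $j=1$ this is $\beta(\beta^2+3\beta-2)$, which is negative when $\alpha>\alpha_0$.

Since $\beta>1/2$, there is $j_0$ such that $F_1>0$ for $j\ge j_0$. For such $j$, induction on $k$ in \eqref{diag} gives $F(j,j,k)>0$ for $k\le j$. Induction on $i$ in \eqref{rec} then gives $F(i,j,k)>0$ for $i\ge j\ge k$.

It remains to consider $k\le j<j_0$. The coefficient of $x^i$ in $H^{-\beta}$ is
\[
\frac{(\beta)_i}{i!}(1-4yz)^i(1-y-z)^{-\beta-i}.
\]
So $F(i,j,k)\,i!/(\beta)_i$ is a polynomial in $i$ with leading term $i^{j+k}/(j!\,k!)$. It is positive for large $i$.
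\end{proof}

\section{A kernel on the boundary ($\alpha_0<\alpha<2$)}\label{s:boundary}

Let $m\in\N^2$, and let $\epsilon$ be the column vector with $m_1$ entries $1$ and $m_2$ entries $-1$. For $t\ge0$ and a real $t\times t$ matrix $X$, not necessarily symmetric, set
\[
\Phi_m(X)=\per\begin{pmatrix}\one&\epsilon\one^T\\ \one\epsilon^T&\one+X\end{pmatrix}.
\]
The goal of this section is the following statement.

\begin{proposition}\label{p:core}
There are positive numbers $e_0,e_1,e_2,\delta$, rational if $\alpha$ is, with the following property. For $m\in\N^2$, $k,t\in\N$ and a $t\times t$ matrix $Y$ with entries in $[-\delta,\delta]$, let
\[
\Psi_{m,k}(Y)=\Phi_m\begin{pmatrix}e_0\one&e_1\one\\ e_1\one&e_2\one+Y\end{pmatrix},
\]
where the upper left block has order $k$. Then:
\begin{itemize}
\item[(a)] $\Psi_{m,k}(Y)>0$ if $t\ne1$;
\item[(b)] $\Psi_{m,k}(Y)=a_{m,k}+b_{m,k}Y$ if $t=1$, with $a_{m,k}\ge0$ and $b_{m,k}>0$;
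\item[(c)] $a_{m,k}=0$ for at least one pair $(m,k)$.
\end{itemize}
\end{proposition}

Introduce the formal series
\[
\Delta=1-w_1-w_2,\qquad \Gamma=w_1+w_2+\frac{(w_1-w_2)^2}{\Delta},\qquad 1+\Gamma=\frac{1-4w_1w_2}{\Delta}.
\]
For a polynomial $h(y)$, let $\ell_m(h)$ be the coefficient of $w^m$ in $\Delta^{-\beta}h(1+\Gamma)$. Expanding $H^{-\beta}$ in powers of its third variable gives
\begin{equation}\label{Fell}
F(m_1,m_2,k)=\frac{(\beta)_k}{k!}\,\ell_m(y^k).
\end{equation}
Apply \eqref{master} to the matrix defining $\Phi_{(1,1)}(X)$, with variables $w_1,w_2$ for its first two indices. By the Schur complement formula, the determinant is $\Delta\det\bigl(I-Z(X+(1+\Gamma)\one)\bigr)$. Hence
\begin{equation}\label{Phi}
\Phi_m(X)=m!\sum_{\sigma\in\Sigma_t}\beta^{\nu(\sigma)}\,\ell_m\Bigl(\prod_{i=1}^t(y+X_{i\sigma(i)})\Bigr).
\end{equation}
We write $L^b_m(t)=\ell_m((y+b)^t)$, so that $\Phi_m(b\one)=m!\,(\beta)_tL^b_m(t)$. Note that $L_m^b(0)>0$.

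\begin{lemma}\label{l:finite}
(i) For every $R>0$ there is a finite set $\mathcal F_R$ of pairs $(m,t)$ outside which $\Phi_m(X)>0$ for all $X\in[0,R]^{t\times t}$.

(ii) If $R$ is large enough, then $L_m^R(t)>0$ for all $m$ and $t$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:AG} and \eqref{Fell}, for all but finitely many $m$ we have $\ell_m(y^k)>0$ for every $k$. For these $m$ both assertions follow from \eqref{Phi}. It is thus enough to treat one fixed $m$.

Put $\gamma_k=\ell_m((y-1)^k)$. Since $\Gamma=w_1+w_2+$ higher order terms, we have $\gamma_{|m|}>0$ and $\gamma_k=0$ for $k>|m|$. For $x_1,\dots,x_t\in[0,R]$,
\[
\ell_m\Bigl(\prod_i(y+x_i)\Bigr)=\prod_i(1+x_i)\sum_{k\le|m|}\gamma_k\sum_{|S|=k}\ \prod_{i\in S}\frac1{1+x_i}.
\]
The inner sum lies between $\binom tk(1+R)^{-k}$ and $\binom tk$. For large $t$ the term $k=|m|$ dominates, which proves (i).

For (ii), let $\phi(s)=\sum_k\gamma_ks^k/k!$, the coefficient of $w^m$ in $\Delta^{-\beta}e^{s\Gamma}$. If $g$ is a centered Gaussian variable of variance $1/2$, then for $s\ge0$
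\[
\Delta^{-\beta}e^{s\Gamma}=\Delta^{-(\beta-1/2)}\,\E\exp\bigl(w_1(g+\sqrt s)^2+w_2(g-\sqrt s)^2\bigr).
\]
So $\phi>0$ on $[0,\infty)$, and therefore $\phi(s)\ge c(1+s)^{|m|}$ for some $c>0$. With $s=t/(1+R)$,
\[
\frac{L^R_m(t)}{(1+R)^t}=\sum_k\gamma_k\binom tk(1+R)^{-k}=\phi(s)+O\Bigl(\frac{(1+s)^{|m|}}{1+R}\Bigr),
\]
uniformly in $t$. This is positive when $R$ is large.
\end{proof}

\begin{lemma}\label{l:simple}
Let $b>0$ be such that $L^b_m(k)\ge0$ for all $m$ and $k$. Then there are no $m$ and $k\ge1$ with $L^b_m(k)=L^b_m(k-1)=0$.
\end{lemma}

\begin{proof}
We omit the superscript $b$. Let $m=(i,j)$. By \eqref{Fell}, the relation \eqref{rec} is the case $h=y^k$ of
\[
(i+1)\ell_{(i+1,j)}(h)=\ell_m\bigl((\beta+i+j)h+(2-y)h'\bigr)+2(i-j)\int_0^1\tau^{\beta-1}\ell_m\bigl(h'(\tau y)\bigr)d\tau .
\]
By linearity this holds for every polynomial. For $h=(y+b)^k$ with $k\ge1$, it becomes
\begin{equation}\label{first}
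(i+1)L_{(i+1,j)}(k)=(\beta+i+j-k)L_m(k)+(2+b)kL_m(k-1)+2(i-j)I_k .
\end{equation}
The integral $I_k$ is positive, as one sees by writing $\tau y+b=\tau(y+b)+(1-\tau)b$ and using $L_m(0)>0$.

Suppose that $L_m(k)=L_m(k-1)=0$. By symmetry we may assume $i\le j$, and then \eqref{first} forces $i=j$.

If $k\ge2j$, use \eqref{first} with $k+1$ in place of $k$. As $\beta+2j-k-1<0$, it gives $L_m(k+1)=0$. By induction $L_m(t)=0$ for all $t\ge k$, contrary to Lemma~\ref{l:finite}(i).

Assume now $k\le2j-1$. Since $L_m(0)>0$, we have $k\ge2$. By \eqref{Fell}, the relation \eqref{diag} says that $\ell_m\circ\mathcal L=0$, where the linear operator $\mathcal L$ is given by
\[
\mathcal Ly^l=(\beta+l)(\beta+2j-1-l)(y^{l+1}-y^l)-2(\beta+l-1)\bigl((j-l)y^l+ly^{l-1}\bigr).
\]
Thus $\mathcal Lh=-y(y-1)(y-2)h''+p_2h'+p_1h$, with polynomials $p_2$ and $p_1$ of degrees at most $2$ and $1$. Expand $\mathcal L(y+b)^k$ in powers of $y+b$ and apply $\ell_m$. Only the exponents from $k-2$ to $k+1$ occur, and the two middle terms vanish. We get
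\[
(\beta+k)(\beta+2j-1-k)L_m(k+1)+k(k-1)b(b+1)(b+2)L_m(k-2)=0.
\]
Both coefficients are positive, so $L_m(k-2)=0$. Repeating this step leads to $L_m(0)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:core}]
Fix $R$ as in Lemma~\ref{l:finite}(ii). All the arguments of $\Phi_m$ below have entries in $(0,R)$, so only the finitely many pairs in $\mathcal F_R$ need attention.

Let $b$ be the largest number in $[0,R]$ such that $L^b_m(t)\le0$ for some $(m,t)$. Since $L^0_{(1,1)}(1)<0$ by Lemma~\ref{l:AG}, we have $0<b<R$. By continuity all the numbers $L^b_m(t)$ are non-negative. The set $\mathcal Z$ of pairs $(m,t)$ at which they vanish is finite and non-empty. On $\mathcal Z$ we have $t\ge1$ and, by Lemma~\ref{l:simple}, $L^b_m(t-1)>0$. Let $k_0+1$ be the largest value of $t$ on $\mathcal Z$.

For a symmetric matrix $S=\left(\begin{smallmatrix}s_0&s_1\\ s_1&s_2\end{smallmatrix}\right)$, consider $\Phi_m(b\one+\eta S[k,l])$ with $k+l=t$ and $\eta>0$ small. The sum of $\beta^{\nu(\sigma)}$ over the permutations with $\sigma(i)=j$ equals $(\beta)_{t-1}$ if $i\ne j$, and $\beta(\beta)_{t-1}$ if $i=j$. For $(m,t)\in\mathcal Z$, formula \eqref{Phi} therefore gives
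\begin{gather*}
\Phi_m(b\one+\eta S[k,l])=\eta\,m!\,(\beta)_{t-1}L^b_m(t-1)\,\chi(k,l)+O(\eta^2),\\
\chi(k,l)=s_0k(k+\beta-1)+2s_1kl+s_2l(l+\beta-1).
\end{gather*}
We choose $s_0$, $s_1$ and $s^-<s^+$ so that, on the set $1\le k+l\le k_0+1$:
\begin{itemize}
\item $\chi(k,l)>0$ for $l\ne1$ and all $s_2\in[s^-,s^+]$;
\item $\chi(k_0,1)<0$ for $s_2=s^-$, and $\chi(k,1)>0$ for all $k$ when $s_2=s^+$.
\end{itemize}
If $k_0=0$, take $s_0=1$, $s_1=0$ and $s^\pm=\pm1$. If $k_0\ge1$, pick $c$ with $2<c<(1+\beta)/\beta$, and take
\[
s_0=\frac1{k_0(k_0+\beta-1)},\qquad 2s_1=-\frac c{k_0},\qquad s^-=\frac1\beta,\qquad s^+\text{ large}.
\]
Then $\chi(k_0,1)=2-c$ at $s^-$, and $\chi(k,0)>0$. For $l\ge2$ we have $k\le k_0$, so that $\chi(k,l)\ge l(1+\beta)/\beta-cl>0$.

Fix $\eta$ small. Put $e_0=b+\eta s_0$, $e_1=b+\eta s_1$ and $e^\pm=b+\eta s^\pm$. Consider the functions
\[
e\longmapsto\Phi_m\Bigl(\left(\begin{smallmatrix}e_0&e_1\\ e_1&e\end{smallmatrix}\right)[k,l]\Bigr),\qquad e\in[e^-,e^+].
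\]
Those with $l\ne1$ are positive. Those with $l=1$ are positive at $e^+$, and one of them is negative at $e^-$. This follows from the expansion above on $\mathcal Z$, and from continuity on $\mathcal F_R\setminus\mathcal Z$. These properties survive a small change of $e_0$ and $e_1$, which we may thus take rational.

For $l=1$ the function is affine in $e$. Its slope is $\beta$ times the corresponding function with $l=0$, hence is positive. Let $e_2$ be the largest zero in $[e^-,e^+]$ of these affine functions. It is rational if $\beta$ is, and (b) and (c) hold. Finally, (a) holds at $Y=0$. By continuity on the finite set $\mathcal F_R$, it holds for some rational $\delta>0$.
\end{proof}

\section{Encoding of polynomials ($1<\alpha<2$)}\label{s:encoding}

Fix $N\ge1$ and $D\ge3$. Set
\[
r=N+D,\qquad G=\{0,\dots,4D\}^r,\qquad V=G\times\{+,-\},\qquad p=|V|-1.
\]
The elements of $V$ are written $g^+$ and $g^-$. To both we attach the vector $u_{g^\pm}=u_g=\one+\varepsilon g\in\R^r$, where the rational number $\varepsilon\in(0,1]$ will be chosen later.

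Let $B$ be the symmetric matrix indexed by $\mathcal I=V\cup\{o\}\cup\{0,1,\dots,r\}$ whose non-zero entries are, up to symmetry,
\[
B_{v0}=1,\qquad B_{vi}=(u_v)_i,\qquad B_{oi}=1\qquad(v\in V,\ 1\le i\le r).
\]
For $n\in\N^{\mathcal I}$, put
\[
x=(n_1,\dots,n_r),\qquad s=|x|-n_o,\qquad t(n)=\sum_{v\in V}n_v-n_0-s.
\]

A \emph{cover} of $n$ is a partition of the copies into oriented cycles and oriented paths, where each path begins and ends at copies of elements of $V$. A path may consist of a single copy. The \emph{weight} of a cover is the product of the entries of $B$ along its arcs, multiplied by $\beta$ for each cycle. The graph of $B$ is bipartite, with $V\cup\{o\}$ on one side. So a cover of non-zero weight has exactly $t(n)$ paths. It also has exactly $2s$ arcs between $V$ and $\{1,\dots,r\}$.

Let $M_{vw}=M_{vw}(n)$ be the total weight of the covers with a single path, running from a copy of $v$ to a copy of $w$. The matrix $M$ is symmetric, has non-negative entries, and vanishes unless $t(n)=1$ and $s\ge0$. We write $|M|=\sum M_{vw}$ and $\langle C,M\rangle=\sum C_{vw}M_{vw}$.

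\begin{proposition}\label{p:network}
For a suitable $\varepsilon$, there is an affine map $P\mapsto C_P$ from $\mathcal P_{N,D}$ to the symmetric $V\times V$ matrices with entries in $[-1,1]$, such that
\[
\langle C_P,M(n)\rangle\ge0\ \text{ for all }n\in\N^{\mathcal I}\quad\Longleftrightarrow\quad P\ge0\text{ on }\N^N.
\]
The map has rational coefficients if $\alpha$ is rational.
\end{proposition}

\begin{lemma}\label{l:twins}
For the elements $v,w\in V$ with $n_v,n_w\ge1$, one can write
\[
M_{vw}=\kappa_{vw}\,n_v\bigl(n_w-(1-\beta)\delta_{vw}\bigr),\qquad\text{with }0\le\kappa_{vw}\le(1+4D\varepsilon)^4\kappa_{v'w'}
\]
for any two such pairs. For each $g$, the numbers $\kappa_{vw}$ with $v,w\in\{g^+,g^-\}$ are equal.
\end{lemma}

\begin{proof}
For copies $a,a'$ of elements of $V$, let $W(a,a')$ be the total weight of the covers whose only path goes from $a$ to $a'$.

If $a\ne a'$, replace the path $a\to a_1\to\dots\to a'$ by the cycle $a'\to a_1\to\dots\to a'$ and the one-point path $a$. This is a bijection onto the covers counted by $W(a,a)$. It multiplies the weight by $\beta B_{a'a_1}/B_{aa_1}$. Exchanging the labels $a$ and $a'$ maps the latter covers onto those counted by $W(a',a')$, and changes two factors of the weight.

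All the elements of $V$ have the same neighbours, and the corresponding entries of $B$ lie in $[1,1+4D\varepsilon]$. So the numbers $W(a,a')$ with $a\ne a'$ and the numbers $W(a,a)/\beta$ agree up to a factor $(1+4D\varepsilon)^4$. They agree exactly when the copies involved carry the same vector $u_g$. Summing over the copies gives the result.
\end{proof}

We call $n$ \emph{full} if $n_v=1$ for all $v\in V$, $t(n)=1$ and $s\ge0$. Then $n_0=p-s$, so $s\le p$. In this case the path counted by $M_{vv}$ is a single point. Regarding the vectors $u_w$ as indeterminates, we have
\[
M_{vv}=f\bigl((u_w)_{w\ne v}\bigr),\qquad M_{vv'}=\tilde f\bigl(u_v,u_{v'};(u_w)_{w\ne v,v'}\bigr)\quad(v\ne v').
\]
The polynomials $f$ and $\tilde f$ depend only on $n$. They have non-negative coefficients and are homogeneous of degree $2s$. The first is symmetric in its $p$ arguments, and the second in its last $p-1$ arguments.

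\begin{lemma}\label{l:omit}
Let $\varphi$ be a symmetric polynomial in $p$ vectors of $\R^r$, homogeneous of degree $k$. There is a form $\varphi^\flat$ of degree $k$ on $\R^r$ with the following property. For every family $u_0,\dots,u_p$, there is a polynomial $T$ such that $\deg(T-\varphi^\flat)<k$ and $\varphi((u_b)_{b\ne a})=T(u_a)$ for all $a$.

Similarly, let $\tilde\varphi$ be a polynomial of degree at most $k$ in $p+1$ vectors, symmetric in the last $p-1$. For a fixed family, $\tilde\varphi(u_a,u_{a'};(u_b)_{b\ne a,a'})$ is given by a polynomial of degree at most $k$ in $(u_a,u_{a'})$.
\end{lemma}

\begin{proof}
A symmetric polynomial in vectors is a polynomial in the power sums $\sum_bu_b^\mu$, $\mu\in\N^r\setminus\{0\}$, and this representation respects degrees \cite[Chapter II]{W}. Fix one such representation. Omitting $u_a$ subtracts $u_a^\mu$ from the power sum of the whole family. So $\varphi^\flat(u)$ is obtained by substituting $-u^\mu$ for each power sum. The second assertion is proved in the same way.
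\end{proof}

We next compute $f$ on collinear vectors. For $\mu\in\N^r$ with $|\mu|=2s$, define
\begin{equation}\label{Q}
Q_\mu(x)=\sum_{\iota\in\N^r,\ 2\iota\le\mu}\frac{s!\,(2j)!}{j!\,(\beta)_j\,\iota!\,(\mu-2\iota)!}\prod_{i=1}^rx_i^{(\mu_i-\iota_i)},\qquad j=s-|\iota|,
\end{equation}
and let $Q(u;x)=\sum_{|\mu|=2s}Q_\mu(x)u^\mu$. Let $\Lambda_s$ be the linear form on $\R[X,Y]$ such that
\[
\Lambda_s(X^{s+k}Y^{s-k})=\frac{(1-\beta)_{|k|}}{(\beta)_{|k|}}\qquad(|k|\le s),
\]
and which vanishes on the monomials of degree different from $2s$. The displayed values are positive because $\beta<1$.

\begin{lemma}\label{l:collinear}
For every full $n$ there is $c_n>0$ such that, for $u\in\R^r$ and real $\rho_1,\dots,\rho_p$,
\begin{equation}\label{col}
f(\rho_1u,\dots,\rho_pu)=c_nQ(u;x)\,\Lambda_s\Bigl(\prod_{b=1}^p(1+\rho_bX)(1+\rho_bY)\Bigr).
\end{equation}
If $q\le p$ is even and $\rho_0,\dots,\rho_p$ are distinct, the divided difference of the values $f((\rho_bu)_{b\ne a})$ at the nodes $\rho_a$, $0\le a\le q$, equals
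\begin{equation}\label{dd}
c_nQ(u;x)\,\Lambda_s\Bigl(\sum_{i=0}^qX^iY^{q-i}\prod_{b>i}(1+\rho_bX)\prod_{b\notin[i,q]}(1+\rho_bY)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We use \eqref{master}, with variables $\tau_1,\dots,\tau_p$ for the $p$ elements of $V$ that are present, $\zeta$ for $o$, and $z_0,\dots,z_r$ for the other indices. Put $z=(z_1,\dots,z_r)$ and
\[
A_k=\sum_b\rho_b^k\tau_b,\qquad \Theta=1-\zeta\sum_{i=1}^rz_i,\qquad \Omega=\sum_{i=1}^ru_i^2z_i+\frac{\zeta(u\cdot z)^2}{\Theta}.
\]
Eliminating first $V\cup\{o\}$ and then $\{1,\dots,r\}$ by Schur complements, we find that the determinant in \eqref{master} is
\[
\Theta\bigl[(1-z_0A_0)(1-\Omega A_2)-z_0\Omega A_1^2\bigr].
\]
In each monomial, the degree in $z$ minus the degree in $\zeta$ is $1$ for $\Omega$ and $0$ for $\Theta$. So only the power $\Omega^s$ contributes to $f$.

The coefficient of $\zeta^{n_o}z^x$ in $\Theta^{-\beta}\Omega^s$ is the coefficient of $z^x$ in
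\[
(\beta)_{n_o}\sum_{j\le\min(s,n_o)}\binom sj\frac1{(\beta)_j}\Bigl(\sum_iu_i^2z_i\Bigr)^{s-j}(u\cdot z)^{2j}\,\frac{(\sum_iz_i)^{n_o-j}}{(n_o-j)!}.
\]
This equals $(\beta)_{n_o}Q(u;x)/x!$; note that the terms of \eqref{Q} with $j>n_o$ vanish.

The coefficient of $z_0^{p-s}\Omega^s$ in the power $-\beta$ of the square bracket is
\[
(\beta)_{p-s}(\beta)_s\sum_i\frac{(2i)!}{i!\,(\beta)_i}\cdot\frac{A_0^{p-s-i}A_1^{2i}A_2^{s-i}}{(p-s-i)!\,(2i)!\,(s-i)!}.
\]
The coefficient of $\tau_1\cdots\tau_p$ in the last fraction is the coefficient of $U_1^{2i}U_2^{s-i}$ in $\prod_b(1+\rho_bU_1+\rho_b^2U_2)$. Taking $U_1=X+Y$ and $U_2=XY$, we see that \eqref{col} follows from
\begin{equation}\label{mom}
\Lambda_s\bigl((X+Y)^{2i}(XY)^{s-i}\bigr)=\frac{(2i)!}{i!\,(\beta)_i}.
\end{equation}

To check \eqref{mom}, let $\theta\in(0,\pi)$ have density proportional to $\sin^{2\beta-2}\theta$. Integrating the derivative of $\sin^{2\beta-1}\theta\,\cos((2k+1)\theta)$ gives
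\[
(\beta+k)\,\E\cos((2k+2)\theta)=(k+1-\beta)\,\E\cos(2k\theta).
\]
Hence $\E\cos(2k\theta)=(1-\beta)_k/(\beta)_k$, and the left side of \eqref{mom} is $\E(2\cos\theta)^{2i}$. Since $\cos^2\theta$ has the beta law with parameters $1/2$ and $\beta-1/2$, this is $4^i(1/2)_i/(\beta)_i$, as required.

For \eqref{dd}, write the product over $b\ne a$ as the product over all $b$, divided by $(1+\rho_aX)(1+\rho_aY)$. The divided difference of $\rho\mapsto(1+\rho X)^{-1}$ at $\rho_0,\dots,\rho_i$ is $(-X)^i/\prod_{b\le i}(1+\rho_bX)$. The Leibniz rule for divided differences concludes the proof.
\end{proof}

The next lemma disposes of all the multiplicities that we do not wish to use.

\begin{lemma}\label{l:penalty}
For a suitable $\varepsilon$, there are a symmetric matrix $C_0$, rational if $\alpha$ is, and $c_0>0$ such that $\langle C_0,M(n)\rangle=0$ if $n$ is full with $s\le D$, and $\langle C_0,M(n)\rangle\ge c_0|M(n)|$ for every other $n$.
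\end{lemma}

\begin{proof}
We may assume $M\ne0$. The positive constants $c_i$ and the constants implied by $O(\cdot)$ are independent of $n$ and $\varepsilon$.

Let $q=2D+2$. Let $\Pi$ be the matrix of the orthogonal projection of $\R^G$ whose kernel consists of the polynomial functions of degree at most $2D$; it has rational entries. Define symmetric matrices $C_1,C_2,C_3$ by the following identities on symmetric $M$:
\begin{align*}
\langle C_1,M\rangle&=\sum_{g}\bigl(M_{g^+g^+}+M_{g^-g^-}-2\beta M_{g^+g^-}\bigr),\\
\langle C_2,M\rangle&=\sum_{g,h}\Pi_{gh}M_{g^+h^-},\\
\langle C_3,M\rangle&=\sum_{a=0}^q(-1)^a\binom qaM_{(a\one)^+(a\one)^+}.
\end{align*}
Call $n$ \emph{paired} if $(n_{g^+},n_{g^-})\in\{(0,0),(1,1)\}$ for every $g$. Let $\kappa$ be the largest of the numbers $\kappa_{vw}$ of Lemma~\ref{l:twins}.

\medskip
\emph{Step 1: $n$ is not paired.} Put $(i,j)=(n_{g^+},n_{g^-})$. By Lemma~\ref{l:twins}, the term of index $g$ in $\langle C_1,M\rangle$ is a factor comparable to $\kappa$ times
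\[
(i-j)^2+(1-\beta)(2ij-i-j).
\]
This polynomial vanishes at $(0,0)$ and $(1,1)$, and is positive at the other points of $\N^2$. Its quadratic part is positive definite. So it is bounded below by a positive multiple of $(i+j)^2$, except at $(1,1)$.

If $n$ is not paired, some pair other than $(0,0)$ and $(1,1)$ has $i+j\ge\sum_vn_v/|V|$. Since $|M|\le\kappa(\sum_vn_v)^2$, we get $\langle C_1,M\rangle\ge c_1|M|$. If $n$ is paired, $\langle C_1,M\rangle=0$.

\medskip
\emph{Step 2: $n$ is paired but not full.} The set $S=\{g:n_{g^+}=1\}$ is then a non-empty proper subset of $G$. Its indicator is not the restriction of a polynomial $T$ of degree at most $2D$. Otherwise $T(1-T)$, of degree at most $4D$, would vanish on $G$ and hence identically, and $T$ would be constant. By Lemma~\ref{l:twins},
\[
\langle C_2,M\rangle=\kappa\bigl(\|\Pi\one_S\|^2+O(\varepsilon)\bigr)\ge c_2|M|
\]
for small $\varepsilon$. Fix a rational $\eta>0$, independent of $\varepsilon$, such that the entries of $\eta C_3$ are at most $c_2/2$ in absolute value. Then $\langle C_2+\eta C_3,M\rangle\ge c_2|M|/2$.

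\medskip
\emph{Step 3: $n$ is full and $s\le D$.} By Lemma~\ref{l:omit}, $M_{g^+g^+}$ and $M_{g^+h^-}$ are polynomials of degree at most $2D$ in $g$ and in $(g,h)$ respectively. Hence $\langle C_2,M\rangle=\langle C_3,M\rangle=0$.

\medskip
\emph{Step 4: $n$ is full and $s>D$.} Let $f_*=f(\one,\dots,\one)$. It is comparable to $|M|$, and $\tilde f(\one,\one;\one,\dots,\one)=f_*/\beta$ by the proof of Lemma~\ref{l:twins}. Expand
\[
f(\one+\varepsilon g_1,\dots,\one+\varepsilon g_p)=\sum_{k=0}^{2p}\varepsilon^kf_k(g_1,\dots,g_p),
\]
and expand $\tilde f$ in the same way. The polynomials $f_k$ and $\tilde f_k$ are homogeneous of degree $k$. Because $f$ and $\tilde f$ have non-negative coefficients and bounded degree, $f_k$ and $\tilde f_k$ are $O(f_*)$ at arguments in $G$.

The matrix $\Pi$ annihilates each monomial in $(g,h)$ of degree at most $4D+1$, since such a monomial has degree at most $2D$ in $g$ or in $h$. Lemma~\ref{l:omit} thus gives
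\[
\langle C_2,M\rangle=O(\varepsilon^{4D+2}f_*),\qquad\langle C_3,M\rangle=q!\,\varepsilon^qf_q^\flat(\one)+O(\varepsilon^{q+1}f_*).
\]

To evaluate $f_q^\flat(\one)$, use \eqref{dd} with $u=\one$ and $\rho_a=1+\varepsilon'a$, $0\le a\le p$. As $\varepsilon'\to0$, the divided difference tends to $f_q^\flat(\one)$ by Lemma~\ref{l:omit}. Dividing by \eqref{col}, we obtain
\[
\frac{f_q^\flat(\one)}{f_*}=\frac{\Lambda_s\bigl(\sum_{i=0}^qX^iY^{q-i}(1+X)^{p-i}(1+Y)^{p-q+i}\bigr)}{\Lambda_s\bigl((1+X)^p(1+Y)^p\bigr)}.
\]
The polynomial in the numerator has non-negative coefficients and contains monomials of every degree from $q$ to $2p$. As $q\le2s\le2p$, the ratio is positive. It depends on $n$ only through $s$, which takes finitely many values. Since $4D+2>q$, we conclude that $\langle C_2+\eta C_3,M\rangle\ge c_3\varepsilon^q|M|$ for small $\varepsilon$.

\medskip
Fix a rational $\varepsilon$ small enough for Steps 2 and 4. The matrix $C_0=\lambda C_1+C_2+\eta C_3$, with $\lambda$ a large integer, has the required properties.
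\end{proof}

\begin{lemma}\label{l:poly}
There is an affine map $P\mapsto(a_\mu(P))_{|\mu|=2D}$ on $\mathcal P_{N,D}$, rational if $\alpha$ is, such that $T_P=\sum_\mu a_\mu(P)Q_\mu$ satisfies, for $x'\in\N^N$ and $x''\in\N^D$,
\[
T_P(x',\one)=P(x'),\qquad T_P(x',x'')\ge0\quad\text{if }x''\ne\one.
\]
\end{lemma}

\begin{proof}
By \eqref{Q}, for $x\in\N^r$ we have $Q_\mu(x)=0$ if $2x_i<\mu_i$ for some $i$. Otherwise $Q_\mu(x)$ is comparable to $\prod_i(1+x_i)^{\mu_i}$.

For $\omega\in\N^N$ with $|\omega|\le D$, let $\mu(\omega)\in\N^r$ consist of $\omega$, followed by $|\omega|$ entries $1$ and $D-|\omega|$ entries $2$. Then $|\mu(\omega)|=2D$. By \eqref{Q}, $Q_{\mu(\omega)}(x',\one)$ is a positive multiple of $(x')^\omega$, plus terms of lower degree. So these polynomials form a basis, and
\[
P(x')=\sum_\omega b_\omega(P)\,Q_{\mu(\omega)}(x',\one)
\]
with $b_\omega$ linear in $P$. Let $\mathcal B$ be the set of $\mu$ with $|\mu|=2D$ that have an entry at least $3$ among their last $D$ entries. Put
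\[
T_P=\sum_\omega b_\omega(P)Q_{\mu(\omega)}+\lambda\sum_{\mu\in\mathcal B}Q_\mu,\qquad\lambda>0.
\]
The second sum is non-negative on $\N^r$ and vanishes when $x''=\one$. The first sum vanishes when $x''$ has a zero entry.

In the remaining case, all the entries of $x''$ are at least $1$, and the largest one is at least $2$. Raise the corresponding entry of $\mu(\omega)$ to $3$, and lower some of its other last $D$ entries so as to keep the total $2D$. This is possible because $D\ge3$. We obtain $\mu\in\mathcal B$ with $Q_{\mu(\omega)}(x)=O(Q_\mu(x))$, uniformly in $x$. Since the $b_\omega$ are bounded on $\mathcal P_{N,D}$, a large integer $\lambda$ is suitable for all $P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:network}]
Take $\varepsilon$ and $C_0$ from Lemma~\ref{l:penalty}. A polynomial $T$ of degree at most $2D$ is determined by its values at the points $u_g$. So, for $|\mu|=2D$, there are rational numbers $\lambda^\mu_g$ such that $\sum_g\lambda_g^\mu T(u_g)$ is the coefficient of $u^\mu$ in $T$. Define a diagonal matrix $C'_P$ by
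\[
\langle C'_P,M\rangle=\sum_{|\mu|=2D}a_\mu(P)\sum_g\lambda_g^\mu M_{g^+g^+}.
\]

Let $n$ be full. If $s<D$, this expression vanishes by Lemma~\ref{l:omit}. If $s=D$, apply Lemma~\ref{l:omit} to a family $(\rho_au)$ and take the divided difference of order $2D$. Formula \eqref{dd} gives
\[
f^\flat(u)=c_n\,\Lambda_D\Bigl(\sum_{i=0}^{2D}X^iY^{2D-i}\Bigr)\,Q(u;x).
\]
Hence $\langle C'_P,M\rangle$ is a positive multiple of $T_P(x)$. Every $x\in\N^r$ with $|x|\ge D$ occurs in this way, with $n_o=|x|-D$ and $n_0=p-D$. In particular every point $(x',\one)$ occurs.

The matrices $C'_P$ are bounded on $\mathcal P_{N,D}$. By Lemma~\ref{l:penalty}, for a large integer $\lambda$ we have $\langle\lambda C_0+C'_P,M(n)\rangle\ge0$ whenever $n$ is not a full multi-index with $s\le D$. On full multi-indices with $s\le D$, the term $C_0$ contributes nothing. By Lemma~\ref{l:poly}, a small positive rational multiple of $\lambda C_0+C'_P$ is the required $C_P$.
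\end{proof}

\section{Proofs of the main results}\label{s:proofs}

\begin{proof}[Proof of Theorem~\ref{th:universal}]
We may assume $D\ge3$. Take $e_0,e_1,e_2,\delta$ from Proposition~\ref{p:core}, and $B$, $C_P$ from Proposition~\ref{p:network}. Add three indices $\mathsf a,\mathsf b,\mathsf c$ to $\mathcal I$. Let $A$ be the symmetric matrix whose restriction to $\{\mathsf a,\mathsf b,\mathsf c\}\cup V$ is
\[
\begin{pmatrix}
1&1&1&\one^T\\
1&1&-1&-\one^T\\
1&-1&1+e_0&(1+e_1)\one^T\\
\one&-\one&(1+e_1)\one&(1+e_2)\one+\delta C_P
\end{pmatrix}.
\]
Its other entries in $\mathcal I\times\mathcal I$ are those of $B$, and all the remaining entries are $0$.

Give the multiplicities $m_1,m_2,k$ to $\mathsf a,\mathsf b,\mathsf c$, and $n$ to $\mathcal I$. Consider a permutation of the copies that contributes to $\per A[m,k,n]$. Erase the copies of $\mathsf a,\mathsf b,\mathsf c$, and all the arcs with both ends in $\{\mathsf a,\mathsf b,\mathsf c\}\cup V$. What remains is a cover $\pi$ of $n$, with $t(n)$ paths.

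Conversely, the permutation is determined by $\pi$ and by an arbitrary permutation of the set formed by the erased copies and the paths of $\pi$. The numbers of cycles add. Consequently
\[
\per A[m,k,n]=\sum_\pi\operatorname{weight}(\pi)\,\Psi_{m,k}(Y_\pi).
\]
Here $Y_\pi$ is the square matrix of order $t(n)$ whose entry $(i,j)$ is $\delta(C_P)_{vw}$, if the $i$-th path ends at a copy of $v$ and the $j$-th path begins at a copy of $w$.

If $t(n)\ne1$, the sum is non-negative by Proposition~\ref{p:core}(a); it is zero when $t(n)<0$. If $t(n)=1$, it equals
\[
a_{m,k}\,|M(n)|+\delta\,b_{m,k}\,\langle C_P,M(n)\rangle.
\]
By Proposition~\ref{p:core}(b) and (c), the matrix $A$ is $\beta$-positive iff $\langle C_P,M(n)\rangle\ge0$ for all $n$. By Proposition~\ref{p:network}, this holds iff $P\ge0$ on $\N^N$.

The matrix $A$ is affine in $P$ and bounded on $\mathcal P_{N,D}$. Let $J_P$ be a fixed small positive rational multiple of $A$, so that $\alpha\|J_P\|<1$. Lemma~\ref{l:criterion} completes the proof.
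\end{proof}

Adding zero rows and columns to a kernel does not affect existence. It is therefore enough to prove each of the two remaining theorems for one value of $d$.

\begin{proof}[Proof of Theorem~\ref{th:undecidable}]
By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat}, there is an integer polynomial $U(e,x_1,\dots,x_N)$ such that the set of $e\in\N$ for which $U(e,\cdot)$ has a zero in $\N^N$ is not recursive. Let $P_e$ be the polynomial $2U(e,\cdot)^2-1$, divided by the largest absolute value of its coefficients. It belongs to $\mathcal P_{N,D}$ with $D=2\deg U$. It is non-negative on $\N^N$ iff $U(e,\cdot)$ has no zero there.

The map of Theorem~\ref{th:universal} is a fixed affine map with rational coefficients. So $K_{P_e}$ is a rational symmetric matrix of fixed order, computable from $e$. It is the kernel of an $\alpha$-permanental process iff $U(e,\cdot)$ has no zero in $\N^N$.
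\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:semialgebraic}]
For $0<\tau\le1$, let
\[
P_\tau(x)=\frac12\Bigl((\tau x-1)^2-\frac{\tau^2}{16}\Bigr)\in\mathcal P_{1,2}.
\]
The entries of $K_{P_\tau}$ are rational functions of $\tau$. By Theorem~\ref{th:universal}, the process with kernel $K_{P_\tau}$ exists iff the distance from $1/\tau$ to $\N$ is at least $1/4$. The set of these $\tau$ has infinitely many connected components. A subset of $\R$ that is semialgebraic, or definable in an o-minimal structure, is a finite union of points and intervals \cite{vdD}.
\end{proof}

\end{document}
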